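# On the Cost of Adapting a Smooth Model After It Has Read

Claude

*Autonomous unpublished manuscript*

## Abstract

A shift adapter adds one constant vector per layer to a frozen transformer. Gröger et al. (2026) find that such vectors account for most of what adaptation achieves. They also find that an adapter keeps 83% of its gain when active only while the model reads the prompt, against 12% when active only while it writes. Could a better adapter or base model close this gap? We prove that for smooth models on long real-valued prompts, in general they cannot, unless the model writes at length.

We allow any twice differentiable *reader*, shared by $N$ tasks, that caches $s$ numbers at each of $n$ positions. Each task has its own twice differentiable *writer*, which reads sums over the cache, as attention does. For almost every pre-norm rotary transformer with at least three blocks and width at least nine, exactly reproducing $N$ generic shift adapters takes at least $(1/2-o(1))n$ reads when $s\ll\sqrt n$ and $N\gg ns^2$. The linear order is optimal.

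For approximate answers, we give tasks on Gaussian prompts that a shift with two nonzero entries solves while reading. With a causal reader, and with cache size and writer curvature $n^{o(1)}$, the gain kept by $n^{1/2-\delta}$ reads tends to zero. At unit curvature, the leading constants of our bound are attained.

## 1 Introduction

A language model handles a request in two phases. It reads the prompt into a cache, and then writes an answer while attending to that cache. An adapter can be active in either phase (Greenewald et al., 2025; Lanpouthakoun et al., 2026). Adapting only the second is attractive, because one pass over a long prompt then serves every task.

Gröger et al. (2026) argue that adaptation actualizes expertise that a model already holds, and that a constant shift suffices to do so. They also switch trained LoRA adapters off in one phase at a time. Reading alone keeps 83% of the gain, and writing alone keeps 12%.

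But is the 12% a limit of the writing phase, or only of these adapters? They were trained with both phases active. One could train for the writing phase, change every weight, and let the model think before it answers. One could even build a new base model whose cache anticipates all the tasks. This last option makes a lower bound difficult, since a deep reader can combine distant parts of the prompt before the task is known.

We prove lower bounds that allow all of these options, for models that are smooth in a real-valued prompt. We split the second derivatives of an answer into *(i)* a component from a small space shared by all tasks, and *(ii)* a task-specific component whose rank is at most twice the number of reads. A shift applied while reading escapes this restriction, because it changes how every pair of positions interacts.

> **The cost of adapting late.** For a generic transformer and a large generic family of shifts, exact reproduction from one small, smooth cache requires a number of reads proportional to the length of the prompt.

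Theorem 3 makes this precise. Theorem 4 bounds the fraction of the gain that approximate answers keep on explicit tasks, under a curvature bound that cannot be dropped. Corollary 5 treats sampled chains of thought.

## 2 Shared readers and task-specific writers

**The model.** We consider transformers with $L\ge3$ pre-norm blocks of width $d\ge9$. Block $\ell$ maps the hidden state at position $j$ by

$$h'_j=h_j+\mathrm{Attn}_j(\mathrm{Norm}(H)),\qquad h''_j=h'_j+\mathrm{MLP}(\mathrm{Norm}(h'_j))+b_\ell .$$

The components are standard:

- $\mathrm{Norm}(h)=h/\sqrt{\|h\|^2/d+\varepsilon}$ for a fixed $\varepsilon>0$.
- Attention is causal softmax attention with head dimension at least two. Its rotary embedding turns the first coordinate pair of a query or key at position $j$ by $j$ radians (Su et al., 2024).
- The MLP is gated, uses SiLU or GELU, and has at least two neurons.

The tuple $b=(b_1,\dots,b_L)$ is the *shift adapter*. A prompt is a sequence $H\in\mathbb R^{n\times d}$ of real hidden states. The output $F_{\theta,b}(H)$ is one logit, a linear function of the normalized last hidden state. The weights $\theta$ include this linear function.

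**Readers.** A *reader* is a $C^2$ map from a prompt $x$ to a cache $c_1(x),\dots,c_n(x)\in\mathbb R^s$. It is the same for all tasks, but it may be designed with all of them in mind, and its computation is unlimited. It is *causal* if $c_i$ depends only on the first $i$ positions.

**Writers.** A *writer with $R$ reads* computes real numbers

$$y_t=\sum_{i=1}^n\varphi_{t,i}(c_i,y_1,\dots,y_{t-1}),\qquad t=1,\dots,R,\tag{1}$$

and answers $G=\psi(y_1,\dots,y_R)$. The functions $\varphi_{t,i}$ and $\psi$ are $C^2$ near the points where they are evaluated. They are otherwise arbitrary and are chosen separately for each task.

**Transformers as writers.** Let a transformer with $L'$ blocks of width $d'$, divided among its heads, cache the hidden state entering each block. Then $s=L'd'$. At a new token, a head with value dimension $v$ needs $v$ reads for its softmax numerator and one for its denominator. All other computation, including attention to earlier new tokens, is a function of earlier reads. Processing $T$ new tokens therefore costs

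$$R\le 2sT.\tag{2}$$

This holds whether the task enters through a shift, a LoRA, entirely new weights, or an instruction appended to the prompt.

**Lemma 1 (A writer adds a low-rank component to a shared one).** *Fix a reader and a prompt $x$. Let $\mathcal S(x)$ be the span of the matrices*

$$\nabla^2c_{ip}(x)\quad\text{and}\quad\nabla c_{ip}(x)\nabla c_{ip'}(x)^\top+\nabla c_{ip'}(x)\nabla c_{ip}(x)^\top,$$

*over $1\le i\le n$ and $1\le p\le p'\le s$. Then $\dim\mathcal S(x)\le ns(s+3)/2$. Every writer with $R$ reads satisfies $\nabla^2G(x)=S+Y$, where $S\in\mathcal S(x)$ and $Y$ is symmetric of rank at most $2R$.*

All proofs are in Appendix A.

## 3 Actualizing while reading

**The tasks.** The prompt lists $N$ records $a_1,\dots,a_N\in\mathbb R^k$ and then a query $q\in\mathbb R^k$. Each position holds one number, so $n=(N+1)k$. All entries are independent standard Gaussians. Task $\tau$ asks how well record $\tau$ matches the query:

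$$f_\tau(a,q)=\langle a_\tau,q\rangle/\sqrt k .$$

The *gain* of answers $G_1,\dots,G_N$ is

$$\Gamma=1-\frac1N\sum_{\tau=1}^N\mathbb E\,(G_\tau-f_\tau)^2 .$$

The $f_\tau$ are orthonormal. Perfect answers have gain 1, and an answer that ignores the task has gain at most $1/N$.

**Proposition 2 (A shift with two nonzero entries solves each task).** *For every $N$, $k$ and $\delta>0$, there are a transformer with three blocks of width nine and affine embeddings of the record and query entries with the following property. For each $\tau$, a unit shift after the first block, supported on two coordinates, brings the output and its first two derivatives within $\delta$ of those of $f_\tau$ in $L^4$.*

The model thus reaches gain at least $1-\delta^2$ in its pass over the prompt. Through the rotary embedding, the direction of the shift tells every position how far back to look, so all $k$ comparisons happen at once. The values of the weights depend on $N$, $k$ and $\delta$, but their number does not.

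## 4 The cost of adapting while writing

**What does exact reproduction cost.** Our first lower bound applies to almost every transformer.

**Theorem 3 (No short writing phase reproduces a large generic family of shifts).** *Fix an architecture as in Section 2 and a number $N$. For Lebesgue-almost every choice of weights $\theta$ and shift adapters $b^1,\dots,b^N$, the following holds for all $n$, $s$ and $R$. If one reader and $N$ writers with $R$ reads satisfy $G_\tau=F_{\theta,b^\tau}$ for every $\tau$ on a common nonempty open set of prompts, then*

$$2R\ \ge\ n-(s+2)\sqrt{n+n^3/N}.\tag{3}$$

*The same holds for the multiples $b^\tau=\alpha_\tau b$ of one shift adapter, for almost every $\theta$, $b$ and $\alpha_1,\dots,\alpha_N$.*

When $s=o(\sqrt n)$ and $N/(ns^2)\to\infty$, this gives $R\ge(1/2-o(1))n$. By (2), a transformer must then process at least $(1/4-o(1))n/s$ new tokens to recover one logit.

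**What the theorem covers.**

- *Readers.* The reader need not be causal or related to the original model.
- *Discrete choices.* Smoothness is needed only on some open set. Greedy decoding of bounded length, ReLU units and expert routing make finitely many comparisons. The sign of a continuous function is constant on some open subset of any open set, so we can fix these comparisons one at a time. The theorem therefore covers them.
- *Optimality.* With $s=d$, a writer can fetch the whole prompt in $nd$ reads, so the linear order in $n$ is optimal. Many tasks are necessary: if $N\le ns$, a reader can store all the answers and one read suffices.

**How much of the gain can writing keep.** We return to the tasks of Section 3. We say that $G$ has *curvature at most $\kappa$* if $G$ and its first two derivatives are square integrable and

$$\mathbb E\,\|\nabla_q\nabla_aG\|_F^2\le\kappa^2\,\mathbb E\,G^2 .$$

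This condition concerns only the final answer as a function of the prompt. Weights and internal derivatives may be arbitrarily large. The targets have curvature 1, and the curvature in Proposition 2 tends to 1 as $\delta\to0$.

**Theorem 4 (The gain kept by writing).** *For a causal reader and writers with $R$ reads and curvature at most $\kappa$,*

$$\Gamma\ \le\ \kappa^2\left(\frac{2R}{k}+\frac{s(k+3)}{2N}\right).\tag{4}$$

*Conversely, let $s\ge2$, $(s-2)k\le N$ and $0\le\rho:=2(R-1)\le k$. Then some causal reader and writers with $R$ reads and curvature at most 1 reach*

$$\Gamma\ \ge\ \frac{\rho}{k}+\left(1-\frac{\rho^2}{k^2}\right)\frac{(s-2)k}{2N}.\tag{5}$$

The first term is what the writer can fetch once it knows the task. The second is what the reader can prepare without knowing it. If $R,s\to\infty$ with $R=o(k)$ and $sk\le N$, the best gain at unit curvature is therefore

$$(1+o(1))\left(\frac{2R}{k}+\frac{sk}{2N}\right).$$

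To express the bound through the prompt length, fix $\delta>0$ and take $N=\lceil k^{1+\delta}\rceil$. If $s,\kappa\le n^{o(1)}$ and $R\le n^{1/2-\delta}$, then (4) gives $\Gamma\to0$.

**Why a curvature bound is needed.** A real number can hold many digits. Divide a large cube of queries into fine cells. Let the last position store a smooth function that equals the index of the cell containing $q$, outside a set of tiny measure. Let each record position store its own entry. A first read fetches the index. A second decodes it with bounded smooth functions and forms the inner product. The gain approaches 1 with $s=1$ and $R=2$.

**Sampled tokens.** Theorem 4 covers appended instructions, filler tokens and continuous thoughts. For sampled tokens we use a condition on each next-token distribution.

**Corollary 5 (Short sampled answers are nearly uncorrelated with the target).** *Let the reader be causal. For each task, let the model sample $T$ tokens from a finite vocabulary and return an answer $Z_\tau\in[-1,1]$ determined by them. Suppose that the probability of each fixed token sequence is a writer with $R$ reads. Suppose also that the conditional log-probability $\ell_t$ of each token is $C^2$ in the prompt, with*

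$$\mathbb E\big(\|\nabla\ell_t\|^2+\|\nabla^2\ell_t\|_F\big)^2\le B^2,$$

*where the expectation is over the prompt and the tokens. Then*

$$\frac1N\sum_\tau\mathbb E[Z_\tau f_\tau]\ \le\ BT\left(\frac{2R}{k}+\frac{s(k+3)}{2N}\right)^{1/2}.$$

For a transformer, use (2) and take $N=\lceil k^{5/3}\rceil$. If $s,B\le n^{o(1)}$ and $T\le n^{1/8-\delta}$, the bound tends to zero. In contrast, the correct answer $Z_\tau=\operatorname{sign}f_\tau$ has $\mathbb E[Z_\tau f_\tau]\to\sqrt{2/\pi}$.

## 5 Implications

**Implications on reading and writing.** No general method of smooth, low-curvature adaptation turns the 12% of Gröger et al. (2026) into a guaranteed positive fraction. On our tasks, reading reaches nearly the full gain, while a short writing phase over a small shared causal cache keeps a vanishing share. The reverse direction has no such obstacle in our setting. An adapted reader can store its $Ld$ shift parameters in the cache, and a writer shared by all tasks can fetch them in $Ld$ reads.

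**Implications on steering and cache reuse.** Theorem 3 applies when only the strength of one steering direction varies. For a generic model, a small smooth cache cannot exactly support a free choice of that strength without a linear number of reads.

**Scope.** The bounds concern real-valued prompts and are asymptotic. They give no numerical constraint at the cache sizes and prompt lengths of current large models. They do not cover arbitrary finite-precision computation on a finite vocabulary, and the approximate bounds do not cover greedy decoding. The matching constructions use the general readers and writers of Section 2.

## 6 Related work

**Adapting one phase.** Activated LoRA adapts only the tokens after an invocation point, so that the base cache can be reused (Greenewald et al., 2025). PreFT adapts only the prompt (Lanpouthakoun et al., 2026). Our results bound what the first design can do.

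**Reproducing a shift.** Gröger et al. (2026) prove that changing the attention of one block cannot exactly reproduce a nonzero shift at that block. Mishra et al. (2026) use analyticity to show that steered activations almost surely arise from no prompt. We also use analyticity, but ask only for the final logit and allow a different model to compute it.

**Lower bounds for transformers.** The closest result is that of Chen et al. (2024). For constant $L$, they show that an $L$-layer decoder needs polynomial size for a composition task whose query comes last. An encoder with $O(\log L)$ layers solves that task, and so do $L$ steps of chain of thought. Polynomial lower bounds on the number of generated tokens are known for one layer (Peng et al., 2024) and for hard attention (Amiri et al., 2025). Arora et al. (2024) show that input order matters for recurrent models. To our knowledge, ours is the first separation of the two phases that survives both a reader of unlimited computation and polynomially many generated tokens. It assumes smoothness where Chen et al. assume bounded precision, so neither result implies the other.

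**Sources of the method.** Bounding smooth communication by the rank of a mixed Hessian is due to Abelson (1980). Our tasks are a real-valued form of the multiphase problem of Pătraşcu (2010). Its general discrete form is, to our knowledge, open, and Ko and Weinstein (2020) treat restricted adaptivity. Frandsen et al. (2001) prove related bounds for exact dynamic algebraic computation. The dimension count in Theorem 3 follows Valiant's (1977) argument for rigid matrices, and the use of algebraic independence follows Lokam (2000). We add a way to account for an arbitrary shared cache, and show that shifted softmax attention supplies the independence needed.

## 7 Conclusion

We asked whether adaptation can wait until a model has read its prompt. For smooth models with a small shared cache, exactly reproducing a large generic family of shifts costs a linear number of reads. With a causal reader and bounded curvature, keeping even a constant share of the gain can cost nearly $\sqrt n$ reads. Whether some other family of shifts forces a linear cost for approximate answers remains open.

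## A Proofs

### A.1 The shared and low-rank decomposition

**Proof of Lemma 1.** The listed generators number $ns+ns(s+1)/2=ns(s+3)/2$. Define the linear space

$$\mathcal Y=\Big\{\sum_{t=1}^R\big(\nabla y_t\,w_t^\top+w_t\,\nabla y_t^\top\big):\ w_1,\dots,w_R\text{ arbitrary vectors}\Big\},$$

with gradients taken at $x$. Its elements are symmetric of rank at most $2R$.

Apply the chain rule twice to a summand of (1). The terms that differentiate $\varphi_{t,i}$ only in its cache argument lie in $\mathcal S(x)$, because they involve a single position $i$. The terms with a second derivative of $\varphi_{t,i}$ involving an earlier read lie in $\mathcal Y$. The remaining terms are multiples of $\nabla^2y_{t'}$ with $t'<t$.

By induction, every $\nabla^2y_t$ lies in $\mathcal S(x)+\mathcal Y$. The chain rule for $\psi$ then gives the same for $\nabla^2G$. ∎

### A.2 A shift that selects where to attend

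**Notation.** Let $e_1,\dots,e_d$ be the standard basis. We use prompts and shifts of the form

$$h_i=w_ie_1+\sqrt{1-w_i^2}\,e_2+u_ie_3+z_ie_4,\qquad b_1=\alpha(\cos\Delta\;e_5-\sin\Delta\;e_6),$$

with $w_i\in[0,1]$ and all other shifts zero. Put $\nu=((1+\alpha^2)/d+\varepsilon)^{-1/2}$.

**Lemma 6 (The Hessian can be an attention matrix).** *For every real $\beta$ there are weights $\theta_\beta$ such that, for fixed $w$, $\alpha$ and $\Delta$,*

$$F_{\theta_\beta,b}=\frac{\nu^5}{n}\sum_{j=1}^n\sum_{i\le j}A_{ji}\,z_ju_i+O\big(\|(u,z)\|^3\big),\tag{6}$$

*where*

$$A_{ji}=\operatorname{softmax}_{i\le j}\big(\beta\nu^2\alpha\,w_i\cos(j-i-\Delta)\big).$$

*The third derivatives of $F_{\theta_\beta,b}$ in $(u,z)$ are bounded on $\mathbb R^{2n}$.*

**Proof.** All weights not mentioned below are zero, including those of block 1. At $u=z=0$ no sublayer will write anything, so every normalization multiplies by $\nu$ at that point.

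*Step 1: fetch.* In block 2, one head takes coordinates 5 and 6 as the first pair of its query, and takes coordinate 1 and zero as the first pair of its key. Scale the query so that the score is $\beta$ times the inner product of the rotated pairs. At $u=z=0$ the attention weights are $A_{ji}$. The head copies normalized coordinate 3 into coordinate 7. At position $j$, that coordinate becomes $\nu\sum_iA_{ji}u_i+O(\|(u,z)\|^2)$.

*Step 2: multiply.* Both activations satisfy $\sigma(t)-\sigma(-t)=t$. Two gated neurons of block 2 can therefore write the product of normalized coordinates 4 and 7 into coordinate 8. It becomes $\nu^3z_j\sum_iA_{ji}u_i+O(\|(u,z)\|^3)$.

*Step 3: average.* In block 3, a head with zero scores averages normalized coordinate 8 into coordinate 9. The output is normalized coordinate 9 at the last position. These two normalizations contribute a further factor $\nu^2$, which gives (6).

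Finally, $\mathrm{Norm}$ and each of its derivatives are bounded. Every sublayer adds a smooth function of normalized states, so its derivatives of orders one to three are bounded. The chain rule gives the same for $F$. ∎

**Proof of Proposition 2.** Embed a record entry $a$ as $e_1+\eta ae_3$ and a query entry $q$ as $e_1+\eta qe_4$. For task $\tau$, take $\alpha=1$ and $\Delta=(N-\tau+1)k$. This is the distance from $q_l$ back to $a_{\tau l}$, for every $l$. Multiply the output weights by $n/(\nu^5\eta^2\sqrt k)$.

Fix $\beta$ and let $\eta\to0$. By Lemma 6 and Taylor's theorem, the output converges to the bilinear form

$$k^{-1/2}\sum_{l=1}^kq_l\sum_{i\le Nk}A_{Nk+l,\,i}\,x_i,$$

where $x=(a,q)$. For $p\le2$, the error in the derivatives of order $p$ is $O(\eta\|x\|^{3-p})$, so the convergence holds in $L^4$.

Since $\pi$ is irrational, $\cos(j-i-\Delta)=1$ only when $i=j-\Delta$. As $\beta\to\infty$, the bilinear form therefore tends to $f_\tau$. There are finitely many tasks, so we can choose one large $\beta$ and then one small $\eta$ for all of them. ∎

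### A.3 Exact reproduction

**Proof idea.** With few reads, Lemma 1 forces a polynomial relation among the Hessians of the $N$ tasks. By Lemma 6, their entries can be attention weights. These are built from exponentials with rationally independent exponents, which satisfy no polynomial relation.

We use four standard facts:

- A polynomial map does not increase the dimension of a semialgebraic set. A semialgebraic set of less than full dimension lies in the zero set of a nonzero polynomial (Bochnak et al., 1998, Section 2.8).
- For $r\le n$, the symmetric $n\times n$ matrices of rank at most $r$ have codimension $(n-r)(n-r+1)/2$ among symmetric matrices.
- A nonzero real-analytic function on a Euclidean space is nonzero almost everywhere.
- The number $\cos1$ is transcendental, by Lindemann's theorem.

**Proof of Theorem 3.** Fix $(n,s,R)$ violating (3). There are countably many such triples, so it suffices to exclude each one outside a null set. Put $r=2R<n$ and $D=ns(s+3)/2$.

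For a prompt $H$, let $X_\tau(H)$ be the $n\times n$ Hessian of $F_{\theta,b^\tau}$ along the $n$ directions that add $e_3+e_4$ at one position. Let $X(H)\in\mathbb R^{Nn(n-1)/2}$ collect the entries below the diagonals of $X_1(H),\dots,X_N(H)$.

*Step 1: few reads force a polynomial relation.* Suppose that the writers reproduce the shifted models near $H$. By Lemma 1,

$$X_\tau(H)=\sum_{p=1}^D\mu_{\tau p}S_p+Y_\tau,$$

with symmetric matrices $S_p$ common to all tasks and symmetric matrices $Y_\tau$ of rank at most $r$. Let $\mathcal B$ be the set of below-diagonal entries of all tuples of this form. Counting the parameters in $S$, $\mu$ and $Y$ gives

$$\dim\mathcal B\le\frac{Dn(n+1)}2+N\left(D+\frac{n(n+1)}2-\frac{(n-r)(n-r+1)}2\right).$$

This is less than $Nn(n-1)/2$ whenever

$$(n-r)(n-r+1)>2(D+n)+Dn(n+1)/N.\tag{7}$$

We have $2(D+n)\le n(s+2)^2$ and $Dn(n+1)\le n^3(s+2)^2$. The failure of (3) gives $(n-r)^2>(s+2)^2(n+n^3/N)$, so (7) holds.

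Hence a nonzero polynomial $P$, depending only on $n,s,R,N$, vanishes on $\mathcal B$. Reproduction on an open set forces $P(X(H))=0$ throughout that set.

*Step 2: independent exponents.* In Lemma 6 take $\Delta=0$ and $u=z=0$, and use magnitudes $\alpha_1,\dots,\alpha_N$. Write $\nu_\tau$ and $A^\tau$ for the corresponding quantities, and set $\gamma_\tau=\nu_\tau^2\alpha_\tau$. By (6), for $i<j$,

$$(X_\tau)_{ji}=\frac{\nu_\tau^5}{n}A^\tau_{ji}=\frac{\nu_\tau^5}{n}\cdot\frac{E_{\tau ji}}{1+\sum_{l<j}E_{\tau jl}},\tag{8}$$

where

$$E_{\tau ji}=e^{\beta\lambda_{\tau ji}},\qquad\lambda_{\tau ji}=\gamma_\tau\big(w_i\cos(j-i)-w_j\big).$$

Each $\gamma_\tau$ and each $w_i$ ranges over an interval. We can therefore choose them algebraically independent over the countable field $\mathbb Q(\cos1)$.

The numbers $\lambda_{\tau ji}$ are then linearly independent over $\mathbb Q$. Indeed, suppose that $\sum m_{\tau ji}\lambda_{\tau ji}=0$ with rational $m_{\tau ji}$. The coefficient of $\gamma_\tau w_i$ must vanish, so

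$$\sum_{j>i}m_{\tau ji}\cos(j-i)-\sum_{l<i}m_{\tau il}=0 .$$

For an integer $t\ge0$, $\cos t$ is an integer polynomial of degree $t$ in the transcendental number $\cos1$. Thus $1,\cos1,\cos2,\dots$ are linearly independent over $\mathbb Q$, and every $m_{\tau ji}$ is zero.

*Step 3: one model violates the relation.* Regard the $E_{\tau ji}$ as free positive variables. The map (8) sends them onto an open set, a product of scaled open simplices. Its composition with $P$ is therefore a nonzero rational function. Clearing the positive denominators gives a nonzero polynomial $Q(E)$.

Now substitute $E=e^{\beta\lambda}$. By Step 2, distinct monomials of $Q$ become exponentials in $\beta$ with distinct rates. Such exponentials are linearly independent. Hence $P(X(H_0))\ne0$ for some $\beta$, where $H_0$ is the prompt of Step 2.

*Step 4: almost every model violates it.* Since $\varepsilon>0$, the quantity $P(X(H))$ is real-analytic in the weights, the shifts and $H$. By Step 3, its value at $H_0$ is nonzero for almost all weights and shifts. For those, $H\mapsto P(X(H))$ is a nonzero analytic function, so it vanishes on no open set. Step 1 then rules out reproduction.

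The shifts in Step 2 are multiples of one adapter. The same argument therefore applies with $(\theta,b,\alpha_1,\dots,\alpha_N)$ as the parameters. ∎

### A.4 The gain kept by writing

**Notation.** Let $M_\tau\in\mathbb R^{k\times Nk}$ be the matrix that selects record $\tau$. Then $M_\tau M_\tau^\top=I_k$ and $\sum_\tau M_\tau^\top M_\tau=I_{Nk}$. Write $X_G=\nabla_q\nabla_aG\in\mathbb R^{k\times Nk}$, and use the Frobenius inner product.

If $G$ is $C^2$ and square integrable together with its first two derivatives, Gaussian integration by parts in $q_l$ and in $a_{\tau l}$ gives

$$\mathbb E[Gf_\tau]=k^{-1/2}\,\mathbb E\langle X_G,M_\tau\rangle .\tag{9}$$

**Proof idea.** Only the last $k$ positions see both the records and the query. To second order, their cache involves about $sk^2/2$ directions in record space, which all $N$ tasks have to share. Each read supplies at most two more.

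**Lemma 7 (The tasks share the cache).** *For a causal reader there are measurable functions $v_1,\dots,v_N\ge0$ with $\sum_\tau v_\tau\le sk(k+3)/2$ such that, at every prompt, every writer $G$ with $R$ reads satisfies*

$$|\langle X_G,M_\tau\rangle|\le\|X_G\|_F\,(2R+v_\tau)^{1/2}.$$

**Proof.** *Step 1: the shared directions.* Fix the prompt. For the cache $c_{Nk+j}$ at query position $j$, consider the vectors

$$\nabla_ac_{Nk+j,\,p}\quad\text{and}\quad\partial_{q_l}\nabla_ac_{Nk+j,\,p},\qquad p\le s,\ l\le j.$$

Let $V\subseteq\mathbb R^{Nk}$ be their span over all $j\le k$, and let $\Pi$ be the orthogonal projector onto $V$. It is a Borel function of the prompt. Set $v_\tau=\|M_\tau\Pi\|_F^2$. Then

$$\sum_\tau v_\tau=\dim V\le\sum_{j=1}^ks(j+1)=sk(k+3)/2 .$$

By causality, the caches at record positions do not depend on $q$, and $c_{Nk+j}$ does not depend on $q_l$ for $l>j$. Hence the $(q,a)$ block of every generator of $\mathcal S(x)$ has its rows in $V$. Lemma 1 gives $X_G=S+Y$ with $S=S\Pi$ and $\operatorname{rank}Y\le2R$.

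*Step 2: splitting the inner product.* Let $P$ be the orthogonal projector onto the column space of $Y$. Then $(I-P)X_G=(I-P)X_G\Pi$, and so

$$\langle X_G,M_\tau\rangle=\langle PX_G,PM_\tau\rangle+\langle(I-P)X_G,M_\tau\Pi\rangle .$$

Here $\|PM_\tau\|_F^2=\operatorname{tr}P\le2R$, and $\|PX_G\|_F^2+\|(I-P)X_G\|_F^2=\|X_G\|_F^2$. Cauchy–Schwarz gives the claim. ∎

**Proof of Theorem 4.** *Step 1: the bound.* By (9), Lemma 7 and Cauchy–Schwarz,

$$\mathbb E[G_\tau f_\tau]^2\le\mathbb E\|X_{G_\tau}\|_F^2\cdot\frac{2R+\mathbb Ev_\tau}{k}\le\kappa^2\,\mathbb EG_\tau^2\cdot\frac{2R+\mathbb Ev_\tau}{k}.$$

If $G_\tau=0$, task $\tau$ contributes no gain. Otherwise,

$$1-\mathbb E(G_\tau-f_\tau)^2=2\,\mathbb E[G_\tau f_\tau]-\mathbb EG_\tau^2\le\frac{\mathbb E[G_\tau f_\tau]^2}{\mathbb EG_\tau^2}.$$

Averaging over $\tau$ proves (4).

*Step 2: the matching reader.* Every position caches its own entry and the preceding one. Assign $s-2$ tasks to each query position, using no task twice. This is possible because $(s-2)k\le N$. For each task $\tau$ assigned to it, query position $j$ also caches

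$$\sum_{l\le\min(j,\,k-\rho)}q_la_{\tau l}.$$

This reader is causal.

*Step 3: two products per read.* Split the last $\rho$ indices of $\{1,\dots,k\}$ into $R-1$ consecutive pairs $(l,l+1)$. For each pair, the writer of task $\tau$ reads $y=a_{\tau l}+q_{l+1}$. Its last read sums the following contributions:

- For each pair, the position of $a_{\tau,l+1}$ contributes $a_{\tau,l+1}(y-a_{\tau l})=a_{\tau,l+1}q_{l+1}$.
- For each pair, the position of $q_{l+1}$ contributes $q_l(y-q_{l+1})=q_la_{\tau l}$.
- The position assigned to $\tau$, if there is one, contributes its cached partial sum.

Dividing by $\sqrt k$ gives $G_\tau=k^{-1/2}\sum_{l\in I_\tau}q_la_{\tau l}$ for a set of indices $I_\tau$. This answer has curvature at most 1 and gain $|I_\tau|/k$. Finally,

$$\sum_\tau|I_\tau|=N\rho+(s-2)\sum_{j=1}^k\min(j,k-\rho)\ge N\rho+(s-2)\frac{k^2-\rho^2}2 .$$

Dividing by $Nk$ proves (5). ∎

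### A.5 Sampled tokens

**Proof of Corollary 5.** Fix a task. For a token sequence $\omega$, let $P_\omega=\exp(\sum_t\ell_t)$ be its probability, and let $g=\sum_t\nabla\ell_t$. Then

$$\nabla^2P_\omega=P_\omega\Big(gg^\top+\sum_t\nabla^2\ell_t\Big).$$

For a fixed prompt, each $\nabla\ell_t$ has mean zero given the earlier tokens. Hence $\mathbb E_\omega\|g\|^2=\sum_t\mathbb E_\omega\|\nabla\ell_t\|^2$, and

$$K:=\sum_\omega\|\nabla^2P_\omega\|_F\le\sum_t\mathbb E_\omega\big[\|\nabla\ell_t\|^2+\|\nabla^2\ell_t\|_F\big].$$

The inequalities of Jensen and Minkowski give $(\mathbb EK^2)^{1/2}\le BT$.

The mean answer $G=\sum_\omega Z_\tau(\omega)P_\omega$ satisfies $|G|\le1$, $\|\nabla G\|^2\le\mathbb E_\omega\|g\|^2$ and $\|\nabla^2G\|_F\le K$, so (9) applies to it. Each $P_\omega$ is a writer with $R$ reads. Applying Lemma 7 to each of them gives

$$\mathbb E[Z_\tau f_\tau]=\mathbb E[Gf_\tau]\le k^{-1/2}\,\mathbb E\big[K(2R+v_\tau)^{1/2}\big]\le BT\left(\frac{2R+\mathbb Ev_\tau}{k}\right)^{1/2}.$$

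Averaging over $\tau$ and using the concavity of the square root completes the proof. ∎
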